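# Completeness of Sigmoid Arithmetic for List-Free Differentiable Programs via Localization and Finite Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a complete equational theory for the diffeological semantics of the list-free part of the differentiable language of Huot, Staton and Vákár. This has functions, products, variants, real constants, addition, multiplication and the sigmoid. We show that two programs have the same denotation exactly when they are provably equal from βη, the ring laws, the values of the operations on constants, and two further equations. One says that the sigmoid turns sums into products of odds. The other says that the reals are connected. At first order this solves the analogue of Tarski's high school algebra problem for the sigmoid. The language has neither division nor an exponential, and we work around this by localizing the ring of terms. With lists the theory is incomplete, but at first order types one infinitary rule restores completeness. Finally, we extend the list-free result to softmax, give a version for rational constants assuming Schanuel's conjecture, and find incorrect differentiation macros that respect every list-free program equality.

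## 1 Introduction

Optimizing a differentiable program means replacing terms by equal terms. Huot, Staton and Vákár [12,13] gave a precise meaning to "equal" for a higher order language with real constants, $+$, $*$ and the sigmoid $\varsigma(x)=1/(1+e^{-x})$. Their programs denote smooth maps between diffeological spaces.

Their syntactic category $\mathbf{Syn}$ identifies programs only up to βη, so the semantics $\llbracket-\rrbracket:\mathbf{Syn}\to\mathbf{Diff}$ is far from faithful. They leave arithmetic laws out on purpose, and suggest using the semantics to validate algebraic optimizations. We ask the converse question. *Which laws must be added to $\mathbf{Syn}$ so that every equality of the semantics can be derived?*

**Identities without division.** The ring laws are not enough, because neurons and gates satisfy many further identities. For instance, doubling the input of a neuron, or shifting its bias, gives

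$$\varsigma(2x)\,\big(\varsigma(x)^2+\varsigma(-x)^2\big)=\varsigma(x)^2,\qquad \varsigma(x+c)\,\big(1+(e^c-1)\varsigma(x)\big)=e^c\varsigma(x).$$

On paper one checks these by writing everything in terms of $e^x$ and cancelling denominators. Neither step is available here. The exponential is not definable, since definable functions $\mathbb R\to\mathbb R$ grow at most polynomially, and equational logic has no cancellation rule.

Such restrictions can matter. For exponentiation without subtraction, the familiar laws are incomplete [25], and so is every finite set of valid laws [10]. We show that for the sigmoid a single law suffices:

$$\varsigma(x+y)\,(1-\varsigma(x))\,(1-\varsigma(y))=(1-\varsigma(x+y))\,\varsigma(x)\,\varsigma(y).\tag{1}$$

The idea is that $\varsigma(a)+\varsigma(-a)=1$ is a partition of unity. In each localization of the ring of terms, one of the two summands is invertible, so one of $e^a$ and $e^{-a}$ exists there. We show that these partial exponentials are enough to prove an identity locally. An identity that holds in all localizations holds in the ring itself.

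**From first order to higher types.** Function types need no new law, although this depends on the primitives being analytic (Example 3). Variants need one. A smooth map from $\mathbb R$ to the booleans is constant, and βη does not know this. Once we add that fact, every list-free type splits into a finite sum of variant-free types, and completeness follows.

**Related work and context.** The closest first order results concern the exponential. Its identities over $+$, $*$ and constants follow from the ring laws, the values on constants and $e^{x+y}=e^xe^y$, by van den Dries [5] and Henson and Rubel [11]. Macintyre [17] relates the case without real constants to Schanuel's conjecture. We follow this tradition in choosing a rational basis of exponents and applying a transcendence theorem, here that of Ax [2]. Those results do not cover the sigmoid, since their derivations use terms that our language lacks. The localization argument is what we add. Its combinatorial step, Lemma 3, is a rational version of a classical fact about ordered groups [26,6].

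For networks built from affine maps and $\tanh$, Vlačić and Bölcskei [24], extending Fefferman [7], show that oddness accounts for all equivalences. They do not allow two signals to be multiplied, so (1) has no counterpart there. Zhang and Bölcskei [27] obtain a complete calculus for ReLU networks on boxes from Łukasiewicz logic. We know of no earlier axiomatization for the sigmoid or softmax together with multiplication, even at first order.

At higher types, completeness of βη goes back to Friedman [8] and Statman [23]. See [3,20] for algebraic constants, [22] for categorical models and [4,21] for sums. Our generic arguments in §4 adapt Statman's method. Plotkin [19] axiomatizes partial differentiation over rings with function variables, and we borrow his use of polynomial interpolation. The exponentials of families in §5 are standard [1,15].

**Summary of contributions.** The theory is given in §2. Our results are as follows.

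- It is complete for terms built from real variables, constants, $+$, $*$ and $\varsigma$ (Theorem 1).
- It is complete at all types of the list-free language (Theorems 2 and 3).
- With lists it is incomplete, but at first order types it is complete relative to one infinitary rule (Proposition 1).
- List-free completeness extends to softmax and $\exp$ (Theorem 4). Assuming Schanuel's conjecture, programs with rational constants need no value of the sigmoid other than $\varsigma(0)=\frac12$ (Theorem 5).
- We determine which differentiation rules for the sigmoid respect list-free program equality. They form a one-parameter family with only one correct member (Corollary 2).

## 2 A simple equational theory

**Rudiments of odds.** The *odds* of a probability $u$ are $u/(1-u)$. The odds of $\varsigma(x)$ are $e^x$, so the odds of $\varsigma(x+y)$ are the product of those of $\varsigma(x)$ and $\varsigma(y)$. Equation (1) is this statement with denominators cleared. In choice theory it is known as the product rule [16].

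**The language.** We use the language of [12]. Its types are

$$\tau,\sigma,\rho::=\mathbf{real}\mid(\tau_1*\dots*\tau_n)\mid\tau\to\sigma\mid\{\ell_1\,\tau_1\mid\dots\mid\ell_n\,\tau_n\}\mid\mathbf{list}(\tau).$$

Its terms are built from variables, constants $\underline c$ for $c\in\mathbb R$, the operations $+,*,\varsigma$, and the usual introduction and elimination forms. Lists are eliminated by folds. We write $t-s$ for $t+\underline{-1}*s$, and often omit underlines. The empty product is $\mathbf{unit}$, and $\mathbf{bool}$ is the variant of two units.

We distinguish three fragments.

- A term is *arithmetic* if it uses only real variables, constants, $+$, $*$ and $\varsigma$.
- A type or term is *pure* if it involves neither variants nor lists.
- It is *list-free* if it involves no lists.

The semantics takes $\mathbf{real}$ to $\mathbb R$, function types to spaces of smooth maps, and the other type formers to products and disjoint unions. We need little about $\mathbf{Diff}$. It is bicartesian closed with list objects, and its morphisms are functions. Its morphisms $\mathbb R^n\to\mathbb R$ are the usual smooth functions, and a morphism from $\mathbb R$ into a disjoint union stays in one summand.

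**The laws.** Let $\equiv$ be the least congruence on well-typed terms in context that is closed under substitution and contains the βη-laws of [12], together with the following.

- **(Ring)** The commutative ring laws for $+$ and $*$, with zero $\underline 0$, unit $\underline1$ and negation $\underline{-1}*x$.
- **(Const)** $\underline c+\underline d=\underline{c+d}$, $\ \underline c*\underline d=\underline{cd}$ and $\varsigma(\underline c)=\underline{\varsigma(c)}$.
- **(Odds)** Equation (1).
- **(Conn)** $b:\mathbf{real}\to\mathbf{bool},\ x:\mathbf{real}\ \vdash\ b\,x=b\,\underline0$.

When we work in a fragment, $\equiv$ means derivability within that fragment. In particular, (Conn) is not used for arithmetic or pure terms.

**Lemma 1 (Soundness).** *If $t\equiv s$ then $\llbracket t\rrbracket=\llbracket s\rrbracket$.*

*Proof.* The βη-laws hold by the categorical structure of $\mathbf{Diff}$. The next three laws hold in $\mathbb R$. The last holds because smooth maps $\mathbb R\to1\uplus1$ are constant. ∎

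The law (Conn) does not follow from the others. They hold in the set-theoretic semantics over $\mathbb R$, where it fails.

**Example 1 (Reflection).** Put $y=-x$ in (Odds) and use $\varsigma(0)=\frac12$. After doubling, we get $(1-\varsigma(x))(1-\varsigma(-x))\equiv\varsigma(x)\varsigma(-x)$. Expanding gives

$$\varsigma(x)+\varsigma(-x)\equiv1.\tag{2}$$

**Example 2 (Avoiding a cancellation).** Let $x_4$ stand for $-(x_1+x_2+x_3)$. Put $u_i=\varsigma(x_i)$ and $\bar u_i=1-u_i$. We derive $u_1u_2u_3u_4\equiv\bar u_1\bar u_2\bar u_3\bar u_4$.

Let $w=\varsigma(x_1+x_2)$ and $\bar w=1-w$. By (2), $\bar w\equiv\varsigma(x_3+x_4)$. So (Odds) gives

$$w\,\bar u_1\bar u_2\equiv\bar w\,u_1u_2,\qquad\bar w\,\bar u_3\bar u_4\equiv w\,u_3u_4.$$

Using these in one order proves the desired equation multiplied by $w$. Using them in the other order proves it multiplied by $\bar w$. We cannot cancel either factor, but we can add the two results, and $w+\bar w\equiv1$.

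## 3 Completeness at first order

We now make the case distinction of Example 2 systematic. Fix variables $x_1,\dots,x_n$, and let $F$ be the set of arithmetic terms in these variables modulo $\equiv$. It is a commutative $\mathbb R$-algebra with an operation $\varsigma$.

Let $\mathcal O$ be the integral domain of real analytic functions on $\mathbb R^n$. The semantics is an algebra homomorphism $\llbracket-\rrbracket:F\to\mathcal O$, and we must show that it is injective. We may not assume that $F$ is free of zero divisors or nilpotents.

**Local exponentials.** Let $\mathfrak m$ be a maximal ideal of $F$, with localization $F_{\mathfrak m}$. Put

$$G=\{a\in F\mid1-\varsigma(a)\notin\mathfrak m\},\qquad E(a)=\frac{\varsigma(a)}{1-\varsigma(a)}\in F_{\mathfrak m}\quad(a\in G).$$

Informally, $G$ consists of the terms that are not $+\infty$ at the point $\mathfrak m$.

**Lemma 2.**

1. *$\mathbb R\subseteq G$, and $E(c)=e^c$ for $c\in\mathbb R$.*
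2. *For each $a\in F$, either $a\in G$ or $-a\in G$.*
3. *If $a,b\in G$, then $a+b\in G$ and $E(a+b)=E(a)E(b)$.*
4. *If $a\in G$, then $1+E(a)$ is a unit, and in $F_{\mathfrak m}$ we have*
$$\varsigma(a)=\frac{E(a)}{1+E(a)},\qquad\varsigma(-a)=\frac1{1+E(a)}.$$

*Proof.* (1) follows from (Const).

For (2), the elements $1-\varsigma(a)$ and $1-\varsigma(-a)$ sum to $1$ by equation (2). So they are not both in $\mathfrak m$.

For (3), put $w=\varsigma(a+b)$. Dividing (Odds) by the units $1-\varsigma(a)$ and $1-\varsigma(b)$ gives $w=(1-w)E(a)E(b)$. Hence $1=(1-w)(1+E(a)E(b))$. So $1-w$ is a unit in $F_{\mathfrak m}$, and $w/(1-w)=E(a)E(b)$.

For (4), note that $(1-\varsigma(a))(1+E(a))=1$, and use equation (2). ∎

The values $E(a)$ need not be invertible. To express finitely many sigmoids through independent exponentials, we therefore need a basis in which only nonnegative powers occur.

**Lemma 3 (Positive bases).** *Let $W$ be a finite dimensional $\mathbb Q$-vector space, and $H\subseteq W$ an additive submonoid with $H\cup-H=W$. For each finite $T\subseteq W$, there is a basis $b_1,\dots,b_r$ of $W$, contained in $H$, such that $T\subseteq\pm(\mathbb Nb_1+\dots+\mathbb Nb_r)$.*

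*Proof.* First, $H$ is closed under positive rational multiples. Indeed, let $a\in H$ and $k\ge1$. Either $a/k\in H$, or $-a/k\in H$ and then $a/k=a+(k-1)(-a/k)\in H$.

Take any basis, and change signs so that it lies in $H$. Call a vector *settled* if its coordinates are all nonnegative or all nonpositive. Suppose $t\in T$ has a positive coordinate at $b_i$ and a negative one at $b_j$. Rescale $b_i$ and $b_j$ so that these coordinates are $1$ and $-1$. If $b_i-b_j\in H$, replace $b_i$ by $b_i-b_j$. Otherwise replace $b_j$ by $b_j-b_i$.

The result is again a basis in $H$, and $t$ has one fewer nonzero coordinate. The old basis vectors are nonnegative combinations of the new ones, so settled vectors stay settled. We can thus settle the elements of $T$ one after another. Finally, divide the basis by a common denominator of all their coordinates. ∎

**Independence of exponentials.** We use one result from differential algebra.

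**Fact (Ax [2, Theorem 3]; see also [14, Theorem 5.1]).** *Let $L$ be a field of characteristic zero, $\Delta$ a set of derivations of $L$, and $C$ their common kernel. Let $y_1,\dots,y_r\in L$ be $\mathbb Q$-linearly independent modulo $C$. Let $z_1,\dots,z_r\in L^\times$ satisfy $\partial z_j=z_j\,\partial y_j$ for all $\partial\in\Delta$. Then*

$$\operatorname{trdeg}_C C(y,z)\ \ge\ r+\operatorname{rank}(\partial y_j)_{\partial,j}.$$

We apply it to the fraction field of $\mathcal O$ with its partial derivatives, where $C=\mathbb R$.

**Theorem 1 (Completeness (limited)).** *If $t$ and $s$ are arithmetic terms with $\llbracket t\rrbracket=\llbracket s\rrbracket$, then $t\equiv s$, using only (Ring), (Const) and (Odds).*

*Proof.* Adding a dummy variable if necessary, assume $n\ge1$. Let $F_d\subseteq F$ be the subalgebra of terms in which $\varsigma$ is nested at most $d$ deep. We show by induction that $\llbracket-\rrbracket$ is injective on $F_d$. For $d=0$ this holds because a real polynomial is determined by its function.

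Assume it for $d$. Let $p$ be a term of depth at most $d+1$ with $\llbracket p\rrbracket=0$. We will show that $p$ vanishes in $F_{\mathfrak m}$ for every maximal ideal $\mathfrak m$. Then the annihilator of $p$ lies in no maximal ideal, so $p=0$ in $F$. Fix $\mathfrak m$, and let $G$ and $E$ be as above.

*Step 1: a basis.* List all subterms of $p$ with head $\varsigma$, at every depth, as $\varsigma(t_1),\dots,\varsigma(t_m)$. Let $V\subseteq F_d$ be the $\mathbb Q$-span of $\mathbb R$, the $x_k$ and the $t_i$.

Then $V/\mathbb R$ has finite dimension, say $r$. By Lemma 2(1–3), $G\cap V$ is the preimage of a submonoid of $V/\mathbb R$ to which Lemma 3 applies. We obtain $b_1,\dots,b_r\in G\cap V$ that form a basis of $V$ modulo $\mathbb R$, such that the monoid

$$P=\mathbb R+\mathbb Nb_1+\dots+\mathbb Nb_r\ \subseteq\ G$$

contains $t_i$ or $-t_i$ for every $i$. Put $y_j=\llbracket b_j\rrbracket$.

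*Step 2: a common description of syntax and semantics.* Take indeterminates $X_1,\dots,X_n,Y_1,\dots,Y_r$. Define algebra homomorphisms $\varphi:\mathbb R[X,Y]\to F_{\mathfrak m}$ and $\psi:\mathbb R[X,Y]\to\mathcal O$ by

$$\varphi(X_k)=x_k,\quad\varphi(Y_j)=E(b_j),\qquad\psi(X_k)=x_k,\quad\psi(Y_j)=e^{y_j}.$$

Let $S\subseteq\mathbb R(X,Y)$ be obtained by inverting every polynomial that both maps send to a unit. They extend to

$$F_{\mathfrak m}\xleftarrow{\ \varphi\ }S\xrightarrow{\ \psi\ }\mathcal O.$$

Call a term $u$ *represented* if some $q\in S$ has $\varphi(q)=u$ in $F_{\mathfrak m}$ and $\psi(q)=\llbracket u\rrbracket$. Variables and constants are represented, as are sums and products of represented terms.

For $a=c+\sum_jn_jb_j\in P$, put $\mu_a=e^c\prod_jY_j^{n_j}$. By Lemma 2,

$$\varphi(\mu_a)=E(a),\qquad\psi(\mu_a)=e^{\llbracket a\rrbracket}.\tag{3}$$

Both maps send $1+\mu_a$ to a unit. By Lemma 2(4), $\mu_a/(1+\mu_a)$ represents $\varsigma(a)$, and $1/(1+\mu_a)$ represents $\varsigma(-a)$. So each $\varsigma(t_i)$ is represented, and hence so is every subterm of $p$.

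*Step 3: $\psi$ is injective.* Suppose a rational combination of the $y_j$ is a constant $c$. The same combination of the $b_j$, minus $c$, lies in $F_d$ and denotes $0$. By the induction hypothesis it is zero in $F$, so the combination is trivial. Thus the $y_j$ are $\mathbb Q$-linearly independent modulo $\mathbb R$.

Each coordinate function $x_k$ is a rational combination of the $y_j$ plus a constant. So the Jacobian of $y$ has rank $n$, and Ax's theorem gives

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y,e^y)\ge r+n.$$

On the other hand, the $t_i$ are represented, and the $b_j$ lie in $V$. So each $y_j$ lies in $\psi(S)\subseteq\mathbb R(x,e^y)$. The field $\mathbb R(x,e^y)$ therefore has transcendence degree at least $r+n$, and it is generated by $r+n$ elements. These elements must be algebraically independent. Hence $\psi$ is injective on $\mathbb R[X,Y]$, and so on $S$.

*Step 4.* Let $q$ represent $p$. Then $\psi(q)=\llbracket p\rrbracket=0$, so $q=0$. Hence $p=\varphi(q)=0$ in $F_{\mathfrak m}$. ∎

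In particular $F$ is an integral domain. Cancelling a nonzero factor is therefore an admissible rule, although it is not one of our laws.

## 4 Extending the argument: higher order functions

Completeness at first order does not automatically lift to higher types.

**Example 3 (A non-analytic primitive).** Suppose we added a smooth primitive $\kappa$ that vanishes exactly on $(-\infty,0]$. At each point one of $\kappa(x)$ and $\kappa(-x)$ is zero. So for a function variable $f$, the equation

$$f\langle\kappa(x),\kappa(-x)\rangle+f\langle0,0\rangle=f\langle\kappa(x),0\rangle+f\langle0,\kappa(-x)\rangle$$

holds in $\mathbf{Diff}$. It does not follow from βη and all the valid first order identities. Those hold in the set-theoretic model over $\mathbb R\times\mathbb R$ with componentwise operations. There, at $x=(1,-1)$, the four arguments of $f$ are distinct, so some $f$ violates the equation.

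For our primitives we use analyticity to exclude such equations. The plan is to replace variables of higher type by terms built from first order function symbols, and then to realize these symbols by polynomials.

**Normal forms.** Call a type *simple* if it is $\tau_1\to\dots\to\tau_r\to\mathbf{real}$ with $r\ge0$ and all $\tau_j$ simple. Every pure type is βη-isomorphic to a finite product of simple types. After uncurrying, taking components and subtracting, it is enough to study equations $t=0$, where $\Gamma\vdash t:\mathbf{real}$ and $\Gamma$ has simple types.

By normalization we may take $t$ to be product-free and in long βη-normal form. Then $t=p(a_1,\dots,a_m)$, where $p$ is arithmetic and each $a_i$ is an *atom*

$$y\,(\lambda\vec z_1.\,s_1)\cdots(\lambda\vec z_r.\,s_r).$$

Here $y$ is a variable, and the $s_j$ are again long normal terms of type $\mathbf{real}$. The *height* of $t$ is the nesting depth of its atoms. Its *width* is the largest number of bound variables in scope at any position.

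**Generic arguments.** Fix $N\ge1$. For each simple type $\tau$ and $1\le i\le N$, we introduce a first order function symbol $f_{\tau,i}$ and a closed term $g_{\tau,i}:\tau$, by induction on $\tau$. Write $\tau=\tau_1\to\dots\to\tau_r\to\mathbf{real}$ and $\tau_j=\tau_{j1}\to\dots\to\tau_{jq_j}\to\mathbf{real}$. Put

$$g_{\tau,i}=\lambda h_1\dots h_r.\ f_{\tau,i}\Big(\big(h_j\,g_{\tau_{j1},l_1}\cdots g_{\tau_{jq_j},l_{q_j}}\big)_{j,\,\vec l}\Big),$$

where $j$ ranges over $1,\dots,r$ and $\vec l$ over $\{1,\dots,N\}^{q_j}$. So $g_{\tau,i}$ tests its arguments on all generic inputs and passes the results to $f_{\tau,i}$. For $\tau=\mathbf{real}$ the symbol is nullary.

Let $\theta$ be an injection from the variables of $\Gamma$ to $\{1,\dots,N\}$. Write $t^\theta$ for the result of replacing each variable $y:\tau$ in $t$ by $g_{\tau,\theta(y)}$.

We interpret the new symbols so that they record their arguments. Let $Z$ be a set of cardinality $2^{\aleph_0}$. Let $\mathcal A$ be the set of functions $\mathbb R^Z\to\mathbb R$ defined by arithmetic terms with variables in $Z$. Each is an analytic function of finitely many coordinates. With pointwise operations, $\mathcal A$ satisfies (Ring), (Const) and (Odds).

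The set $\mathcal A$ has cardinality $2^{\aleph_0}$, and there are countably many symbols. So we can choose an injection $\iota$ that sends each pair $(f,\vec a)$, of a symbol and a tuple from $\mathcal A$ of its arity, to an element of $Z$. Interpret $f(\vec a)$ as the coordinate function at $\iota(f,\vec a)$.

Write $|u|$ for the value of a closed term $u$ in the full set-theoretic type hierarchy over $\mathcal A$. This hierarchy is a model of the pure theory.

**Lemma 4.** *Let $\Gamma\vdash t:\mathbf{real}$ be long normal. Suppose that the length of $\Gamma$ plus the width of $t$ is at most $N$, and that $\theta$ is injective. If $|t^\theta|=0$, then $t\equiv0$.*

*Proof.* We use induction on the height of $t$, for all $\Gamma$ and $\theta$. Write $t=p(a_1,\dots,a_m)$. Merging provably equal atoms changes neither $|t^\theta|$ nor the $\equiv$-class of $t$, and does not increase height or width. So assume that the $a_i$ are pairwise inequivalent.

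Each $|a_i^\theta|$ is a coordinate function. We claim that these are distinct. Suppose that the atoms

$$a=y\,(\lambda\vec z_1.s_1)\cdots(\lambda\vec z_r.s_r),\qquad a'=y'\,(\lambda\vec z_1{}'.s'_1)\cdots(\lambda\vec z_{r'}{}'.s'_{r'})$$

give the same coordinate. Since $\iota$ is injective, they use the same function symbol on the same arguments. Since $\theta$ is injective, $y=y'$. So $r=r'$, and we may rename so that $\vec z_j{}'=\vec z_j$.

For each $j$, the bound on $N$ lets us extend $\theta$ to an injection $\theta'$ on $\Gamma,\vec z_j$. Comparing the arguments with index $(j,\theta'(\vec z_j))$ gives $|s_j^{\theta'}|=|(s'_j)^{\theta'}|$. The term $s_j-s_j'$ is long normal and has smaller height than $t$. It also satisfies the bound on $N$ in the context $\Gamma,\vec z_j$. By induction $s_j\equiv s'_j$. Hence $a\equiv a'$, which proves the claim.

So $|t^\theta|$ is the function $\llbracket p\rrbracket$ applied to $m$ distinct coordinates, and therefore $\llbracket p\rrbracket=0$. Theorem 1 gives $p\equiv0$, and substitution gives $t\equiv0$. ∎

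**Lemma 5.** *If $\llbracket t\rrbracket=0$ in $\mathbf{Diff}$, then $|t^\theta|=0$.*

*Proof.* The β-normal form $u$ of $t^\theta$ is a closed first order term in the arithmetic operations and the new symbols. If we interpret the symbols by real polynomials, each $g_{\tau,i}$ denotes an element of $\llbracket\tau\rrbracket$. So $u$ has value $0$ under every such interpretation.

Suppose $|u|\ne0$. List the finitely many pairs $(f,\vec a)$ such that $u$ has a subterm $f(u_1,\dots,u_k)$ with $\vec a=(|u_1|,\dots,|u_k|)$. Consider the function $|u|$, and the functions $\sum_i(a_i-a'_i)^2$ for distinct listed pairs $(f,\vec a)$ and $(f,\vec a')$ with the same symbol. These are finitely many nonzero analytic functions of finitely many coordinates. Their product is nonzero, so all of them are nonzero at some $\xi\in\mathbb R^Z$.

For each symbol $f$, the listed tuples $\vec a$ thus give distinct points $\vec a(\xi)$. By interpolation, we can interpret $f$ by a polynomial whose value at each such $\vec a(\xi)$ is $\xi_{\iota(f,\vec a)}$. By induction on subterms, each subterm $v$ of $u$ then has value $|v|(\xi)$. So $u$ has the nonzero value $|u|(\xi)$, a contradiction. ∎

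**Theorem 2 (Completeness (pure terms)).** *If $\Gamma\vdash t,s:\tau$ are pure and $\llbracket t\rrbracket=\llbracket s\rrbracket$, then $t\equiv s$ within the pure fragment.*

*Proof.* Reduce to a long normal equation $t=0$ as above. Choose $N$ large enough and any injective $\theta$. Apply Lemma 5 and then Lemma 4. ∎

## 5 Categorical analysis of variants

We now deduce completeness with variants from Theorem 2, without using normal forms for sums. We then consider lists.

**Syntactic categories.** Let $\mathbf{Syn}_\equiv$ be the bicartesian closed category of list-free types and terms modulo $\equiv$. Let $\mathbf P$ be the cartesian closed category of pure types and terms modulo the pure theory. Theorem 2 says that $\llbracket-\rrbracket:\mathbf P\to\mathbf{Diff}$ is faithful. We write variants as sums, and composition in diagrammatic order.

**Lemma 6 (Pure types are connected).** *For pure $\rho$ and list-free $\tau_1,\dots,\tau_n$, the canonical morphism*

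$$\mathrm{can}:\textstyle\sum_i(\rho\to\tau_i)\longrightarrow\big(\rho\to\sum_i\tau_i\big)$$

*is invertible in $\mathbf{Syn}_\equiv$.*

*Proof.* Define a closed term $0_\rho$ and a scaling $x\cdot z$, for $x:\mathbf{real}$ and $z:\rho$, componentwise on products and pointwise on functions. By induction on $\rho$, we have $1\cdot z\equiv z$ and $0\cdot z\equiv0_\rho$. Given $c:\rho\to\mathbf{bool}$, substitute $\lambda x.\,c(x\cdot z)$ for $b$ and $1$ for $x$ in (Conn). This gives

$$c\,z\equiv c\,0_\rho.\tag{4}$$

For $n=0$, evaluation at $0_\rho$ is a morphism from $\rho\to\sum_i\tau_i$ to the initial object. Initial objects in a cartesian closed category are strict, so the claim follows.

By induction on $n$, it remains to treat $n=2$. Define

$$\begin{aligned}\mathrm{inv}(h)=\mathbf{case}\ h\,0_\rho\ \mathbf{of}\ \{\ &\mathsf{inl}\,a\to\mathsf{inl}\,\lambda z.\,\mathbf{case}\ h\,z\ \mathbf{of}\ \{\mathsf{inl}\,a'\to a'\mid\mathsf{inr}\,\_\to a\}\\ \mid\ &\mathsf{inr}\,a\to\mathsf{inr}\,\lambda z.\,\mathbf{case}\ h\,z\ \mathbf{of}\ \{\mathsf{inl}\,\_\to a\mid\mathsf{inr}\,a'\to a'\}\ \}.\end{aligned}$$

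Case analysis on $w$, which is the η-law for variants, gives $\mathrm{inv}(\mathrm{can}\,w)\equiv w$.

For the other direction, let $\mathrm{tag}:\tau_1+\tau_2\to\mathbf{bool}$ return the constructor, and let $\mathrm{eq}$ be the equality test on booleans. Case analysis on $h\,0_\rho$ and $h\,z$ gives

$$\mathrm{can}(\mathrm{inv}\,h)\,z\ \equiv\ \mathbf{if}\ \mathrm{eq}\langle\mathrm{tag}(h\,z),\mathrm{tag}(h\,0_\rho)\rangle\ \mathbf{then}\ h\,z\ \mathbf{else}\ h\,0_\rho.$$

By (4) the two tags are provably equal. Also $\mathrm{eq}\langle v,v\rangle\equiv\mathsf{true}$, by case analysis on $v$. So the right-hand side is provably $h\,z$, and $\mathrm{can}(\mathrm{inv}\,h)\equiv h$. ∎

**Finite families.** Let $\mathbf{Fam}(\mathbf P)$ be the category of finite families of pure types. A morphism $(\rho_i)_{i\in I}\to(\sigma_j)_{j\in J}$ is a function $\pi:I\to J$ together with morphisms $\rho_i\to\sigma_{\pi(i)}$ in $\mathbf P$.

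This category is bicartesian closed. Coproducts are disjoint unions of families, the product is $(\rho_i*\sigma_j)_{i,j}$, and the exponential is

$$\Big(\textstyle\prod_{i\in I}(\rho_i\to\sigma_{\pi(i)})\Big)_{\pi:I\to J}.$$

Indeed, a morphism from a one-element family $(\tau)$ into this family consists of a function $\pi$ and morphisms $\tau*\rho_i\to\sigma_{\pi(i)}$. That is exactly a morphism $(\tau*\rho_i)_i\to(\sigma_j)_j$.

**Theorem 3 (Completeness (full, without lists)).** *For all list-free $\Gamma\vdash t,s:\tau$, we have $\llbracket t\rrbracket=\llbracket s\rrbracket$ if and only if $t\equiv s$. That is, $\llbracket-\rrbracket:\mathbf{Syn}_\equiv\to\mathbf{Diff}$ is faithful.*

*Proof.* One direction is Lemma 1. For the other, we construct functors

$$\mathbf{Syn}_\equiv\xrightarrow{\ K\ }\mathbf{Fam}(\mathbf P)\xrightarrow{\ \Sigma\ }\mathbf{Syn}_\equiv.$$

Interpret the list-free language in $\mathbf{Fam}(\mathbf P)$ by sending $\mathbf{real}$ to the one-element family $(\mathbf{real})$, and each operation to itself. The arithmetic laws hold there because they hold in $\mathbf P$. The interpretation of $\mathbf{real}\to\mathbf{bool}$ is a family of two terminal objects. Evaluation on it ignores the real argument, so (Conn) holds too. We obtain a structure preserving functor $K$.

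Let $\Sigma$ send a family to the variant type of its members. It preserves finite coproducts, and it preserves finite products by distributivity. It preserves exponentials because the canonical morphisms

$$\textstyle\sum_\pi\prod_i(\rho_i\to\sigma_{\pi(i)})\ \cong\ \prod_i\sum_j(\rho_i\to\sigma_j)\ \cong\ \prod_i\big(\rho_i\to\sum_j\sigma_j\big)\ \cong\ \big(\sum_i\rho_i\to\sum_j\sigma_j\big)$$

are invertible, the middle one by Lemma 6.

So $K;\Sigma$ preserves the bicartesian closed structure, the type $\mathbf{real}$ and the operations, up to canonical isomorphism. By the universal property of the syntax [18], $K;\Sigma$ is naturally isomorphic to the identity. (The components are built by induction on types, and naturality follows by induction on terms.)

Next, $\Sigma;\llbracket-\rrbracket$ is faithful. It sends a morphism $(\pi,(t_i)_i)$ to a function $\biguplus_i\llbracket\rho_i\rrbracket\to\biguplus_j\llbracket\sigma_j\rrbracket$. Every $\llbracket\rho_i\rrbracket$ is nonempty, so this function determines $\pi$ and each $\llbracket t_i\rrbracket$. By Theorem 2, it determines each $t_i$ in $\mathbf P$.

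Now suppose $\llbracket t\rrbracket=\llbracket s\rrbracket$. The natural isomorphism gives $\llbracket\Sigma Kt\rrbracket=\llbracket\Sigma Ks\rrbracket$, so $Kt=Ks$. Then $\Sigma Kt=\Sigma Ks$, and the natural isomorphism gives $t\equiv s$. ∎

**Lists.** A type is *first order* if it contains no function types. A *pattern* of such a type is a term built from tuples, variant constructors and list constructors, with distinct real variables at its leaves.

**Proposition 1.** *Consider the whole language, including lists.*

1. *The theory $\equiv$ is incomplete.*
2. *Let $x:\tau\vdash t,s:\sigma$, where $\tau$ and $\sigma$ are first order. Then $\llbracket t\rrbracket=\llbracket s\rrbracket$ if and only if $t[v/x]\equiv s[v/x]$ for every pattern $v$ of type $\tau$.*

*Proof.* (1) Folds over $\mathbf{list}(\mathbf{unit})$ define all primitive recursive predicates, including "this Turing machine halts within $n$ steps". So the valid equations between terms not involving $\mathbf{real}$ are not recursively enumerable.

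The derivable ones are recursively enumerable. To see this, replace $\mathbf{real}$ by $\mathbf{unit}$ throughout a derivation, and each constant and operation by the empty tuple. All four of our laws become consequences of η for $\mathbf{unit}$. So such an equation is derivable exactly when it follows from βη in the language without reals.

(2) Every element of $\llbracket\tau\rrbracket$ is a value of some pattern, so the right-to-left direction follows from soundness.

Conversely, $t[v/x]$ and $s[v/x]$ have β-normal forms, as in Gödel's System T [9]. Their free variables have type $\mathbf{real}$, which has no elimination form. So no elimination can be blocked, and each normal form is a tree of constructors with arithmetic terms at its leaves. Equal denotations force the same tree, and leaves with equal denotations. Theorem 1 identifies the leaves. ∎

The terms in (2) may use higher order functions internally. So the proposition covers, for example, gated recurrent networks written as folds.

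## 6 Other operations, constants and macros

We give three further uses of the method.

**Softmax and the exponential.** Consider primitives $\mathrm{sm}_i(x_1,\dots,x_k)$ denoting $e^{x_i}/\sum_je^{x_j}$, with the laws

$$\textstyle\sum_i\mathrm{sm}_i(\vec x)=1,\qquad\mathrm{sm}_i(\vec x)*\varsigma(x_j-x_i)=\mathrm{sm}_j(\vec x)*\varsigma(x_i-x_j).\tag{5}$$

Consider also a primitive $\exp$, with the law

$$\exp(x)*(1-\varsigma(x))=\varsigma(x).\tag{6}$$

**Theorem 4.** *Theorems 1–3 remain true if we add softmax of any arities with the laws (5), or $\exp$ with the law (6), or both.*

*Proof.* The new laws are sound. In the proof of Theorem 1, let depth count all the non-polynomial operations. Add to the list $t_1,\dots,t_m$ the differences $u_j-u_l$ for each subterm $\mathrm{sm}_i(\vec u)$ of $p$, and the argument $u$ of each subterm $\exp(u)$. These lie in $F_d$. It is enough to show that the new subterms are represented. Then all subterms of $p$ and all the $t_i$ are represented, and Steps 3 and 4 are unchanged.

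For softmax, the relation $u_j-u_l\in P$ is a total preorder on the indices. So there is an $l$ with $u_j-u_l\in P$ for all $j$. Put $\nu_j=\mu_{u_j-u_l}$. The element $\varsigma(u_l-u_j)=1-\varsigma(u_j-u_l)$ is a unit of $F_{\mathfrak m}$. So (5) and (3) give

$$\mathrm{sm}_j(\vec u)=\mathrm{sm}_l(\vec u)\,\varphi(\nu_j),\qquad\mathrm{sm}_l(\vec u)\,\varphi\big(\textstyle\sum_j\nu_j\big)=1.$$

Thus $\varphi(\sum_j\nu_j)$ is a unit. So is $\psi(\sum_j\nu_j)$, which is a positive function. Hence $\nu_i/\sum_j\nu_j$ represents $\mathrm{sm}_i(\vec u)$.

For $\exp$, law (6) gives $(1+\exp a)(1-\varsigma(a))=1$ for all $a$. So $G=F$ and $\exp a=E(a)$. If $u\in P$, then $\mu_u$ represents $\exp(u)$. If $-u\in P$, then $E(u)E(-u)=1$, so $1/\mu_{-u}$ lies in $S$ and represents $\exp(u)$.

Sections 4 and 5 use only Theorem 1 and the analyticity of the countably many operations, so they apply as they stand. ∎

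**Rational constants.** The law (Const) lists every value of the sigmoid. It is natural to ask whether programs with rational constants need this table. We can answer this only conditionally.

The real case of Schanuel's conjecture says that $\operatorname{trdeg}_{\mathbb Q}\mathbb Q(\vec c,e^{\vec c})\ge k$ whenever $c_1,\dots,c_k\in\mathbb R$ are $\mathbb Q$-linearly independent.

**Theorem 5.** *Assume the real case of Schanuel's conjecture. For terms with rational constants, Theorems 1–3 remain true when (Const) is replaced by the addition and multiplication tables of $\mathbb Q$ and the equation $\varsigma(0)=\frac12$.*

*Proof.* Now $F$ is a $\mathbb Q$-algebra. Equation (2) still holds. So does Lemma 2, with (1) weakened to $0\in G$ and $E(0)=1$.

In Step 1, let $V$ be the $\mathbb Q$-span of the $x_k$ and the $t_i$, and apply Lemma 3 to $V$ itself. Put $P=\sum_j\mathbb Nb_j$. Step 2 then goes through over $\mathbb Q[X,Y]$.

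In Step 3, the induction hypothesis shows that $y_1,\dots,y_r$ are $\mathbb Q$-linearly independent. Choose another basis $y'$ of their span, whose first $k$ members span its constant functions. The other $r-k$ members are independent modulo $\mathbb R$, and their Jacobian has rank $n$.

By Schanuel's conjecture, the first $k$ members and their exponentials generate a subfield of $\mathbb R$ of transcendence degree at least $k$. By Ax's theorem, the others and their exponentials have transcendence degree at least $r-k+n$ over $\mathbb R$, and so over that subfield. Hence

$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q(y',e^{y'})\ge r+n.$$

This field is algebraic over $\mathbb Q(y,e^y)$, which is contained in $\mathbb Q(x,e^y)$. So $\psi$ is injective as before, and Step 4 follows.

In Lemma 4, the term $p$ now has rational constants, so the new form of Theorem 1 applies to it. Section 5 uses only the constants $0$ and $1$. ∎

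**Macros that respect equality.** A structure preserving macro $\mathcal M$ is determined by a type $\mathcal M(\mathbf{real})$ and by terms for the constants and operations [12]. Say that $\mathcal M$ *respects equality* if $\llbracket t\rrbracket=\llbracket s\rrbracket$ implies $\llbracket\mathcal Mt\rrbracket=\llbracket\mathcal Ms\rrbracket$ for all list-free $t$ and $s$. Completeness reduces this to a first order check.

**Corollary 1.** *A macro with $\mathcal M(\mathbf{real})=\mathbf{real}^d$ respects equality if and only if its operations on $\mathbb R^d$ satisfy (Ring), (Const) and (Odds).*

*Proof.* The laws are valid equations, so the condition is necessary. Conversely, $t\mapsto\llbracket\mathcal Mt\rrbracket$ is an interpretation in $\mathbf{Diff}$ with base space $\mathbb R^d$. It validates βη, and it validates (Conn) because $\mathbb R^d$ is connected. Under the condition it therefore respects $\equiv$, and Theorem 3 applies. ∎

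The forward-mode macro of [12] uses the dual numbers $\mathbb R[\epsilon]/(\epsilon^2)$ for constants, $+$ and $*$. Keep these rules, and replace its rule for the sigmoid by

$$\langle x,x'\rangle\mapsto\langle\varsigma(x),h(x,x')\rangle$$

for some term $h$. Call the resulting macro $\mathcal M_h$.

**Corollary 2.** *The macro $\mathcal M_h$ respects equality if and only if, for some $\lambda\in\mathbb R$,*

$$\llbracket h\rrbracket(x,x')=\lambda\,x'\,\varsigma(x)(1-\varsigma(x)).$$

*It computes derivatives correctly only for $\lambda=1$.*

*Proof.* Put $k(x,x')=\llbracket h\rrbracket(x,x')/\big(\varsigma(x)(1-\varsigma(x))\big)$. The dual number $u=\varsigma(x)+\epsilon\,\llbracket h\rrbracket(x,x')$ has $1-u$ invertible, and

$$u/(1-u)=e^x\big(1+\epsilon\,k(x,x')\big).$$

So (Odds) holds exactly when $k:\mathbb R^2\to\mathbb R$ is additive, and (Const) holds exactly when $k(x,0)=0$ for all $x$. Since $k$ is continuous, these conditions together say that $k(x,x')=\lambda x'$. Now apply Corollary 1. The derivative of $\varsigma$ is $\varsigma(1-\varsigma)$, which gives the last claim. ∎

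So one cannot certify a differentiation rule for the sigmoid by checking that equal list-free programs receive equal derivatives. Those checks leave exactly one real parameter free, and the value $\varsigma'(0)=\frac14$ then fixes it.

## 7 Discussion and future work

**Summary.** We have identified the equations that the diffeological semantics imposes on the list-free language of [12]. Beyond βη and ordinary arithmetic there are two, (Odds) and (Conn). Every optimization of these programs that preserves denotations is a consequence of them.

Each type former called for a different argument. At the base type we used localization in place of division. For functions we used analyticity to make test points distinct. For variants we used connectedness to reduce to finite families.

**Connection to practice.** The completeness theorem concerns exact real arithmetic, and it leaves several practical questions open.

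*Length of derivations.* Our proof passes through maximal ideals and gives no useful bound on the length of a derivation. Example 2 suggests that a rewriting engine should introduce sigmoids of sums that do not occur in the goal. Lemma 3 indicates which sums to try.

*Other activations.* The functions $\tanh$ and $x\,\varsigma(x)$ are definable, so they are covered when the sigmoid is present. We do not know whether $x\,\varsigma(x)$ has a finite axiomatization as the only primitive beyond $+$, $*$ and constants. Our partition of unity is then unavailable, since $x\,\varsigma(x)$ and $x\,\varsigma(-x)$ sum to $x$ rather than to $1$. Softplus and layer normalization are also outside our results.

*Lists at higher types.* Proposition 1 gives completeness with lists only at first order types. We have not found a natural infinitary system that is complete for the whole language.

## References

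1. Adámek, J., Rosický, J.: How nice are free completions of categories? Topology Appl. 273 (2020)
2. Ax, J.: On Schanuel's conjectures. Ann. of Math. 93, 252–268 (1971)
3. Breazu-Tannen, V., Meyer, A.R.: Computable values can be classical. In: POPL (1987)
4. Dougherty, D.J., Subrahmanyam, R.: Equality between functionals in the presence of coproducts. Inf. Comput. 157 (2000)
5. van den Dries, L.: Exponential rings, exponential polynomials and exponential functions. Pacific J. Math. 113 (1984)
6. Elliott, G.A.: On totally ordered groups, and $K_0$. In: Ring Theory, Waterloo 1978. LNM 734 (1979)
7. Fefferman, C.: Reconstructing a neural net from its output. Rev. Mat. Iberoamericana 10 (1994)
8. Friedman, H.: Equality between functionals. In: Logic Colloquium. LNM 453 (1975)
9. Girard, J.-Y., Lafont, Y., Taylor, P.: Proofs and Types. Cambridge University Press (1989)
10. Gurevič, R.: Equational theory of positive numbers with exponentiation is not finitely axiomatizable. Ann. Pure Appl. Logic 49 (1990)
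11. Henson, C.W., Rubel, L.A.: Some applications of Nevanlinna theory to mathematical logic: identities of exponential functions. Trans. Amer. Math. Soc. 282 (1984)
12. Huot, M., Staton, S., Vákár, M.: Correctness of automatic differentiation via diffeologies and categorical gluing. In: FoSSaCS (2020). arXiv:2001.02209
13. Huot, M., Staton, S., Vákár, M.: Higher order automatic differentiation of higher order functions. Log. Methods Comput. Sci. 18 (2022). arXiv:2101.06757
14. Kirby, J.: Exponential algebraicity in exponential fields. Bull. Lond. Math. Soc. 42 (2010). arXiv:0810.4285
15. Lucatelli Nunes, F., Vákár, M.: Free doubly-infinitary distributive categories are cartesian closed. arXiv:2403.10447 (2024)
16. Luce, R.D.: Individual Choice Behavior. Wiley (1959)
17. Macintyre, A.: Schanuel's conjecture and free exponential rings. Ann. Pure Appl. Logic 51 (1991)
18. Pitts, A.M.: Categorical logic. In: Handbook of Logic in Computer Science, vol. 5. Oxford University Press (2000)
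19. Plotkin, G.D.: A complete equational axiomatisation of partial differentiation. In: MFPS (2020). arXiv:2006.06415
20. Riecke, J.G.: Statman's 1-section theorem. Inf. Comput. 116 (1995)
21. Scherer, G.: Deciding equivalence with sums and the empty type. In: POPL (2017)
22. Simpson, A.K.: Categorical completeness results for the simply-typed lambda-calculus. In: TLCA (1995)
23. Statman, R.: Completeness, invariance and λ-definability. J. Symb. Logic 47 (1982)
24. Vlačić, V., Bölcskei, H.: Affine symmetries and neural network identifiability. Adv. Math. 376 (2021). arXiv:2006.11727
25. Wilkie, A.J.: On exponentiation: a solution to Tarski's high school algebra problem. Quad. Mat. 6 (2000)
26. Zariski, O.: Local uniformization on algebraic varieties. Ann. of Math. 41 (1940)
27. Zhang, Y., Bölcskei, H.: Complete identification of deep ReLU networks through Łukasiewicz logic. arXiv:2602.00266 (2026)
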